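# Exact MAP Estimation on Sparse, Nearly Perfect Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum a posteriori (MAP) problem for a graphical model can be rewritten as a maximum weight stable set problem, and is tractable when the resulting graph is perfect. A few nodes can destroy this guarantee. One could condition on those nodes, but in general graphs they are hard to locate. We show that this obstacle disappears for sparse models, meaning those whose graph has no complete bipartite subgraph $K_{t,t}$. If deleting $k$ unknown nodes makes such a graph perfect, we find $O_t(k^{t+5})$ nodes whose deletion does so. We then recover the exact MAP in time $g(k,t)$ times a polynomial whose degree depends on neither $k$ nor $t$. This covers all graphs of bounded degree, all planar graphs and all graphs of bounded degeneracy. The proof shows that in $K_{t,t}$-free graphs, the number of nodes needed to meet every odd hole is bounded by a polynomial in its linear programming relaxation.

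## 1 INTRODUCTION

Finding a most probable configuration of a Markov random field (MRF) is NP-hard, and much work on graphical models aims to describe the cases that can be solved exactly. Jebara (2009) encodes an MRF as a *NAND MRF* (NMRF), for which MAP is a stable set problem, and observes that this is tractable when the graph of the NMRF is *perfect*. Foulds et al. (2011) examine which linear programs (LPs) and message passing algorithms inherit the guarantee. Weller and Jebara (2013) characterize the binary pairwise structures that satisfy it. We review the necessary definitions in Section 2.

Perfection is a fragile property, and the procedure of these papers gives no guarantee once the test for it fails. If $k$ known nodes are responsible for the failure, we can condition on them, just as cutset conditioning extends inference on trees (Pearl, 1988). The difficulty is to find them. Trying all candidates in an $n$-node graph takes time $n^{k+O(1)}$, and Heggernes et al. (2013) show that the problem is W[2]-hard. The exponent can be made independent of $k$ for graphs that are close to certain subclasses of perfect graphs, such as bipartite graphs (Reed et al., 2004) and chordal graphs (Jacob et al., 2022). For closeness to an arbitrary perfect graph we know of no such result, even when the degree is bounded.

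This paper gives such a result for all graphs without a $K_{t,t}$ subgraph. We state it in Section 3, and explain in Section 4 why our approach needs some restriction on the graph. Section 5 contains the main argument, which describes how a graph can attach to an odd hole of nearly minimum weight. We turn this description into an algorithm in Section 6, and discuss what remains open in Section 7.

## 2 BACKGROUND

For a set $S$ of nodes, $N[S]$ consists of $S$ and all its neighbors. Two sets are *anticomplete* if they are disjoint and no edge joins them. The *length* of a path or cycle is its number of edges. We identify paths and cycles with their node sets when convenient.

### 2.1 Perfect Graphs

A *hole* is an induced cycle of length at least four, and an *antihole* is the complement of a hole. A graph is perfect if the clique number and chromatic number agree in each induced subgraph. We use three published results.

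- A graph is perfect if and only if it has no odd hole and no odd antihole (Chudnovsky et al., 2006).
- Whether a graph has an odd hole can be decided in time $O(n^9)$ (Chudnovsky et al., 2020). By deleting nodes while one remains, we can also find one in polynomial time.
- A maximum weight stable set of a perfect graph can be found in polynomial time (Grötschel et al., 1988).

### 2.2 NAND Markov Random Fields

An NMRF has a graph $G=(V,E)$ and a rational weight $f_i\ge 0$ on each node. Its MAP configurations are the stable sets of largest total weight. In the construction of Jebara (2009), the nodes are the table entries of the factors of an MRF, and edges join incompatible entries. The *clique constrained LP* (CC_LP) maximizes $f^Tx$ over the $x\ge0$ whose sum on every clique is at most one. It is tight for all weights exactly when $G$ is perfect (Chvátal, 1975).

### 2.3 Sparse Graphs

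Let $t\ge2$. A graph is *$K_{t,t}$-free* if it has no $K_{t,t}$ subgraph, induced or not. Planar graphs are $K_{3,3}$-free, and graphs of maximum degree or degeneracy $\Delta$ are $K_{\Delta+1,\Delta+1}$-free. If the factors of an MRF have bounded scopes and tables, and each variable occurs in boundedly many factors, then its NMRF has bounded degree.

Let $\mathrm{cl}(S)$ consist of $S$ and all nodes with at least $t$ neighbors in $S$. In a $K_{t,t}$-free graph any $t$ nodes have fewer than $t$ common neighbors, so

$$|\mathrm{cl}(S)|\le t|S|^t. \tag{1}$$

Such a graph has no clique of size $2t$. By Ramsey's theorem, any $8^t$ of its nodes therefore include a stable set of size $t$. For the same reason, its odd antiholes have fewer than $4t$ nodes.

## 3 SOLVING MAP USING CONDITIONING SETS

Call $Y\subseteq V$ a *conditioning set* if $G-Y$ is perfect, and let $\kappa(G)$ be the smallest size of such a set. In the following, $c_t=t^{O(t^2)}$ depends only on $t$, all algorithms are deterministic, and the degrees of the polynomials in the running times are absolute constants.

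**Theorem 3.1.** *Given a $K_{t,t}$-free graph $G$ and an integer $k\ge1$, in time $2^{c_tk^3}n^{O(1)}$ one can either determine that $\kappa(G)>k$ or find a conditioning set of size at most $c_tk^{t+5}$.*

**Theorem 3.2.** *For an NMRF whose graph is $K_{t,t}$-free and has $\kappa(G)\le k$, a MAP configuration can be found in time $2^{O(c_tk^{t+5})}$ times a polynomial in the input size. Neither $k$ nor a conditioning set needs to be supplied.*

*Proof.* If $G$ is perfect, take $Y=\emptyset$. Otherwise apply Theorem 3.1 with parameters $1,2,\dots$ until it returns a set $Y$. For each stable $S\subseteq Y$, find a maximum weight stable set of the perfect graph $G-Y-N[S]$ and add it to $S$. Return the best result. □

CC_LP is tight for each conditioned model, so the guarantee that Foulds et al. (2011) give for subgradient message passing also applies to each of them. The time bound above, however, uses the solver of Grötschel et al. (1988). The theorem also covers graphs that become perfect after adding or removing $k$ edges, since we may delete one end of each.

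Behind both results is a bound on an integrality gap. A *fractional transversal* assigns nonnegative numbers to the nodes so that each odd hole receives a total of at least one.

**Theorem 3.3.** *If a $K_{t,t}$-free graph has a fractional transversal of total value at most an integer $k\ge1$, then some $c_tk^{t+5}$ nodes meet all of its odd holes.*

A bound of this kind for odd cycles follows from Reed (1999). Holes are more delicate, because a shortcut across an odd cycle always produces another odd cycle, while a shortcut across an odd hole need not produce another odd hole. Theorems 3.1 and 3.3 are proved in Section 6.

## 4 CONDITIONING SETS ARE HARD TO FIND IN GENERAL GRAPHS

Neither Theorem 3.1 nor Theorem 3.3 can be expected to hold for all graphs. This follows from a construction that is essentially that of Heggernes et al. (2013).

Let $\mathcal F$ be a family of subsets of $U$, each of size at least two. Start with $U$ as a stable set. For each $F\in\mathcal F$, add a set $W_F$ of $|F|+1$ new nodes that forms an odd hole together with $F$. Join every node of $W_F$ to every node of $W_{F'}$ whenever $F\ne F'$.

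There are no other odd holes. Indeed, if an odd hole met two of the sets $W_F$, its nodes outside $U$ would form a path on at most three nodes, and it would have at most one node in $U$. There is also no antihole of length at least seven. Its nodes outside $U$ would be connected in the complement, so it would lie in some $U\cup W_F$, which has no triangle. Hence $\kappa(G)$ is the smallest size of a set meeting every member of $\mathcal F$.

If $\mathcal F$ consists of all $s$-subsets of a $2s$-set, then there is a fractional transversal of value 2, but $s+1$ nodes are needed to meet all odd holes. Moreover, unless FPT = W[1], no algorithm running in time $g(k)n^{O(1)}$ approximates a dominating set of size $k$ within a factor $h(k)$, for any computable $g$ and $h$ (Karthik et al., 2019). Taking $\mathcal F$ to be the closed neighborhoods of a graph transfers this to $\kappa$.

## 5 ATTACHMENTS TO A NEARLY LIGHTEST ODD HOLE

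Fix an integer $M\ge1$ and put

$$a=t(251t^2)^t,\qquad b=5\cdot10^4\,t^2,\qquad \varepsilon=\frac1{12abM},\qquad \sigma=10\varepsilon .$$

Let $G$ be $K_{t,t}$-free. Give each node a rational *mass* $\mu(v)\in[0,\varepsilon]$, with $\mu(V)\le M$. The masses are unrelated to the NMRF weights. Fix $m\ge1$, and call an odd hole *cheap* if its mass is less than $m$. Throughout this section we assume that $G$ has no cheap odd hole, and that $H$ is an odd hole with $m\le\mu(H)<m+\varepsilon$.

An *arc* is a path in $H$, possibly a single node. An edge $uv$ of $H$ has *width* $(\mu(u)+\mu(v))/2$, and the width of an arc is the sum over its edges. An arc is *wide* if its width exceeds $\sigma$. Let $d(u,v)$ be the least width of an arc from $u$ to $v$. Nodes of $H$ are *far* if $d(u,v)>\sigma$, and two sets are far if each node of one is far from each node of the other. Far nodes are more than ten edges apart on $H$.

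Write $B(p,r)$ for the nodes of $H$ within distance $r$ of $p$, and $B(D,r)$ for the union of these balls over $p\in D$. For $r\le17\sigma$, the ball $B(p,r)$ is an arc of width at most $2r$ and mass at most $2r+\varepsilon$, and the rest of $H$ is wide.

The interior of a wide arc has mass greater than $9\varepsilon$. This gives the following parity principle.

> **(P)** Let $\mu(X)\le8\varepsilon$, and let $H^-$ be $H$ with the interior of a wide arc removed. Then every hole contained in $H^-\cup X$ is even.

We use the absence of cheap holes only through (P), and each proof applies (P) to polynomially many explicitly described holes. The section therefore has an algorithmic reading that needs no assumption: *if a conclusion fails for some given nodes or paths, then a cheap odd hole can be found in polynomial time.*

### 5.1 Major Nodes

Let $z\notin H$. We say that $z$ *covers* an edge of $H$ if it is adjacent to both ends. A *gap* of $z$ is an arc of positive length that avoids the interior of some wide arc, and whose ends are its only nodes adjacent to $z$. By (P), every gap is even or is a single covered edge.

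For nonadjacent $z,z'\notin H$, a *link* is an arc $P$ such that $z,P,z'$ form an induced path. A common neighbor on $H$ is a link of length zero.

We also use a consequence of inclusion–exclusion.

> **(S)** If the union of every nonempty subfamily of the finite sets $E_1,\dots,E_s$ has odd size, then $|E_1\cap\dots\cap E_s|\equiv2^s-1\equiv1\pmod 2$.

A node outside $H$ is *major* for $H$ if it has three pairwise far neighbors on $H$. The arcs between its consecutive neighbors are gaps, so it covers an odd number of edges.

The next lemma is a weighted relative of the lemma of Roussel and Rubio (2001), and of the analysis of shortest odd holes by Chudnovsky et al. (2005). The use of (S) follows a known proof of the former (see Trotignon, 2013).

**Lemma 5.1.** *Every nonempty stable set $T$ of major nodes has a common neighbor on $H$.*

*Proof.* We first show that all links of two nodes $z,z'\in T$ are even. Three far neighbors of $z$ divide $H$ into three wide arcs, and each link lies in one of them. Any two links thus avoid the interior of a wide arc. By (P), anticomplete links have the same parity.

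There is an even link. This is clear if $z,z'$ have a common neighbor on $H$. Otherwise their neighbors divide $H$ into gaps and an even number of links. Each of $z,z'$ covers an odd number of edges, so the gaps have even total length. The links then have odd total length, and so they are not all odd.

Suppose that $P$ is an odd link, and let $R$ be an even one. They are not anticomplete, so their union is an arc. Orient $H$, writing $v^-,v^+$ for the nodes before and after $v$. After exchanging $z$ and $z'$ if necessary, we may assume that $P$ runs from a neighbor $u$ of $z$ to a neighbor $v$ of $z'$, and that $R$ runs onward from $v$ or $v^+$ to a node $w$.

If $R$ starts at $v$, then the arc from $u$ to $w$ is an odd gap of $z$ of length at least three. If $R$ starts at $v^+$ and $v^+$ is not adjacent to $z'$, then the arc from $v$ to $w$ is such a gap of $z'$. Both are impossible. So $R$ starts at $v^+$, which is adjacent to $z'$, and $w$ is adjacent to $z$.

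On the arc from $u^-$ to $w^+$, the neighbors of $z$ are among $u^-,u,w,w^+$, and those of $z'$ are among $u^-,v,v^+,w^+$. If $w\ne v^+$, then $z'$ is not adjacent to $w^+$, since that would give an odd gap from $v^+$ to $w^+$. Hence neither node has three pairwise far neighbors on this arc. Both have a neighbor on the rest of $H$, which therefore contains a link anticomplete to $P$ and to $R$. That link cannot have the parity of both, a contradiction.

Now let $\emptyset\ne T'\subseteq T$. The neighbors of $T'$ divide $H$ into gaps and links. Since $H$ is odd, an odd number of its edges are covered by at least one member of $T'$. By (S), some edge is covered by all of $T$. □

### 5.2 Bridges and Bypasses

Let $Q$ be an induced path outside $H$. Pairwise far arcs $F_1,\dots,F_c$ are *feet* of $Q$ if they contain all neighbors of $Q$ on $H$ and, for each $j$, exactly one node $q_j$ of $Q$ has neighbors in $F_j$, and $q_j$ is adjacent to both ends of $F_j$. We say that $q_j$ *owns* $F_j$. One node may own several feet.

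**Lemma 5.2.** *If $\mu(Q)\le8\varepsilon$ and $Q$ has $c\ge2$ feet, then their total length is odd.*

*Proof.* List the feet in cyclic order. The arc from $F_j$ to $F_{j+1}$ forms a hole with the subpath of $Q$ from $q_j$ to $q_{j+1}$. This hole avoids the interior of another such arc, which is wide. By (P), the arc and the subpath have the same parity. The subpaths form a closed walk in a path, so their total length is even. The arcs between the feet thus have even total length, and $H$ is odd. □

A *bridge* is an induced path outside $H$ of mass at most $4\varepsilon$, together with two feet, one owned by each end. The path may be a single node. By Lemma 5.2, exactly one foot of a bridge is odd.

A *bypass at* $p\in H$ is a path $R$ of mass at most $2\varepsilon$ that joins two far nodes of $H$ and satisfies $N[R]\cap H\subseteq B(p,8\sigma)$. It may pass through other nodes of $H$.

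**Lemma 5.3.** *(i) No two bridges have four pairwise far feet. (ii) There are no bypasses at four nodes whose pairwise distances exceed $17\sigma$.*

*Proof.* (i) Suppose that $Q,Q'$ are such bridges. If they are not anticomplete, take a shortest path in $G[Q\cup Q']$ between the owners of the two odd feet. Its feet are those two and possibly some even ones, contrary to Lemma 5.2.

Otherwise, let $P_1,\dots,P_4$ be the arcs between the four feet, in cyclic order. If the feet of $Q$ and $Q'$ alternate, then $Q\cup Q'$ forms one hole with $P_1\cup P_3$ and another with $P_2\cup P_4$. If they do not, we may number the arcs so that $Q\cup P_1$, $Q'\cup P_3$ and $Q\cup Q'\cup P_2\cup P_4$ are holes. These holes are even by (P), so in either case the $P_j$ have even total length. So do the four feet, contrary to $H$ being odd.

(ii) Let $R$ be a bypass at $p$, let $B=B(p,8\sigma)$, and let $I$ be the interior of the subarc of $B$ between the ends of $R$. Join the two nodes of $H$ just outside $B$ by a shortest path with interior in $(B\setminus I)\cup R$. Substituting this interior for $B$ gives a hole, which is even by (P). The substitution therefore changes parity.

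If two of the four bypasses were anticomplete, making both substitutions would give an odd hole, contrary to (P). So for any two of them, $R$ and $R'$ with balls $B$ and $B'$, the graph $G[R\cup R']$ is connected. In it, take a shortest path from $N[B]$ to $N[B']$. No node of $R\cup R'$ belongs to both sets, and the interior of the path avoids $N[H]$. Hence its ends also lie outside $H$, and it is a bridge with feet in $B$ and $B'$. Two disjoint pairs of bypasses now contradict (i). □

Many bridges can still share the location of one foot. In that case they behave like major nodes.

**Lemma 5.4.** *Let $Q_1,\dots,Q_s$ be pairwise anticomplete bridges. Suppose that each $Q_i$ has one foot inside an arc $J$, owned by $z_i$, and that $J$ and the $s$ other feet are pairwise far. Then at least $s/4$ of the $z_i$ have a common neighbor.*

*Proof.* Number the nodes of $H$ consecutively, beginning with $J$. Let $Q_i$ have length $\lambda_i$, inner foot $[l_i,r_i]\subseteq J$ and outer foot $[L_i,R_i]$. Its two holes with $H$ are even, and $H$ is odd, so modulo 2

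$$\lambda_i+L_i\equiv r_i,\qquad \lambda_i+R_i\equiv l_i+1. \tag{2}$$

Keep at least $s/4$ bridges that have the same parities $l_i\equiv l$ and $r_i\equiv r$.

Consider two of them, with $R_i<L_j$. Together with the arc $[R_i,L_j]$ they form an induced path from $z_i$ to $z_j$, whose interior is anticomplete to $J$. By (2), its length is congruent to $l+r+1$. It forms a hole with any link of $z_i,z_j$ inside $J$. By (P), every such link has length congruent to $l+r+1$.

Suppose that $l+r$ is odd, so that these links are even. For any nonempty subset of the kept bridges, the arc $[\min l_i,\max r_i]$ is odd, and the neighbors of their nodes $z_i$ divide it into gaps and links. An odd number of edges of $J$ are therefore covered by at least one of these nodes. By (S), some edge is covered by all the kept $z_i$.

Suppose that $l+r$ is even. We show that at most one bridge was kept, in which case the lemma is trivial. Consider two kept bridges. Their links in $J$ are odd, so $z_i,z_j$ have no common neighbor in $J$. Each covers an even number of edges of $J$, and the arc $[\min(l_i,l_j),\max(r_i,r_j)]$ is even. This arc thus contains an even number of links, so both its ends are adjacent to the same node, say $z_i$. Then $l_i<l_j\le r_j\le r_i-2$.

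Reversing $H$ if necessary, assume that the outer foot of $Q_j$ comes before that of $Q_i$. Let $P$ be the link that joins $l_j$ to the last neighbor of $z_i$ before it. Then $P$, the node $z_i$, the arc $[r_i,L_j]$ and $Q_j$ form a hole of length

$$\mathrm{length}(P)+(L_j-r_i)+\lambda_j+4 .$$

This is odd by (2). The hole avoids the interior of the wide arc between the two outer feet, contrary to (P). □

### 5.3 Cutting Up the Hole

We now use sparsity. After the neighborhoods of a bounded number of nodes are removed, a light path can no longer connect distant parts of $H$, except at a few places.

**Lemma 5.5.** *In polynomial time one can find a set $A$ with $|A|\le a$ and the following property. If every two nodes of a set $C\subseteq V\setminus N[A]$ are joined in $G-N[A]$ by a path of mass at most $\varepsilon$, then $\mu(C\cap H)\le b\varepsilon$.*

*Proof.* We add nodes to an initially empty set $A_0$, and $A$ always denotes the current $\mathrm{cl}(A_0)$. We will use the following observation.

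> **(C)** If $t+1$ nodes are added at different times, each lying outside $N[A]$ just before it is added, then they have no common neighbor.

Indeed, a common neighbor would already belong to $A$ when the last of them was added.

*Major nodes.* While some major node lies outside $N[A]$, add it to $A_0$. The added nodes form a stable set, so there are at most $t$ of them by Lemma 5.1 and (C). From now on, every major node lies in $N[A]$.

*Exceptional places.* Choose a maximal set of nodes that have bypasses and whose pairwise distances exceed $17\sigma$. Call a bridge *narrow* if both feet have width at most $5\sigma$. If there is a narrow bridge, fix one and also choose a node from each of its feet. If nothing has been chosen, choose any node of $H$. By Lemma 5.3, the resulting set $D_0$ has at most five nodes and satisfies:

- (a) every node with a bypass lies in $B(D_0,17\sigma)$;
- (b) every narrow bridge has a foot contained in $B(D_0,11\sigma)$.

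*Fans.* We describe a procedure with inputs $D\supseteq D_0$ and $r\in\{11\sigma,14\sigma\}$. Put $B=B(D,r)$. For $u\in H$ with $d(u,D)>r+2\sigma$, a *fan at $u$* is an induced path $Q$ outside $H$, from a *head* $z$ to a node $y$, possibly equal to $z$, such that:

- $z$ has a neighbor in $B$, and $y$ has a neighbor in $B(u,\sigma)$;
- every edge between $Q$ and $H$ joins $z$ to $B$ or $y$ to $B(u,\sigma)$;
- the *tail* $Q-z$ has mass at most $\varepsilon$.

A fan is *available* if it avoids $N[A]$ and $u$ is at distance more than $r+2\sigma$ from every node recorded so far. While there is an available fan, select one with the fewest nodes and record $u$. Add its head to $A_0$, and also the next node on the path if there is one. The output $D'$ is $D$ together with the recorded nodes.

We claim that the selected fans are pairwise anticomplete. Let $Q$ be selected before $Q'$. Then $Q'$ is anticomplete to the first two nodes of $Q$, so we may assume that $Q$ has at least three nodes. So does $Q'$, because it was available when $Q$ was selected. The two tails are anticomplete, since otherwise their union would contain a narrow bridge violating (b). The head $z'$ of $Q'$ has neighbors in $B$ and nowhere else on $H$, so it is not on the tail of $Q$. If it had a neighbor on $Q$ beyond the second node, then $z'$ followed by the part of $Q$ from its last such neighbor would have been a shorter available fan. This proves the claim.

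The graph $H-B$ consists of at most $|D|$ arcs. Consider the selected fans whose recorded nodes lie in one such arc, and let $J$ be the rest of $H$. These fans are bridges satisfying the hypotheses of Lemma 5.4. By (C), there are at most $4t$ of them. Thus $|D'|\le(4t+1)|D|$.

Run the procedure on $(D_0,11\sigma)$ to obtain $D_1$, and then on $(D_1,14\sigma)$ to obtain $D_2$. We have $|D_2|\le125t^2$ and $|A_0|\le t+2|D_2|\le251t^2$. Hence $|A|\le a$ by (1). Each search above can be done by trying all end nodes and arcs and computing a path of minimum mass, with a bound on its number of nodes in the case of fans. The time is polynomial.

*Light paths.* Let $u\in H$ satisfy $d(u,D_2)>17\sigma$. Let $P$ be an induced path in $G-N[A]$ that starts at $u$ and has mass at most $\varepsilon$. We claim that $N[P]\cap H\subseteq B(u,\sigma)$.

Otherwise, let $x$ be the first node of $P$ with $N[x]\cap H\not\subseteq B(u,\sigma)$. Note that $x\ne u$. If $N[x]\cap H\subseteq B(u,7\sigma)$, then the part of $P$ up to $x$, extended by at most one node of $H$, is a bypass at $u$. This contradicts (a). So $N[x]$ contains a node of $H$ at distance more than $7\sigma$ from $u$. It follows that $x\notin H$, since otherwise $x\in B(u,\sigma)$ as a neighbor of its predecessor.

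Let $y$ be the last node before $x$ that lies in $N[H]$, and let $Q$ be the subpath from $x$ to $y$. If $x$ has no neighbor in $B(u,\sigma)$, then $y\notin H$, so $Q$ lies outside $H$ and only its ends have neighbors on $H$.

Since $x$ is not major, it has neighbors $p,p'\in H$, possibly equal, such that all its neighbors on $H$ lie in $B(p,\sigma)\cup B(p',\sigma)$. There are two cases.

- If $d(p,p')\le3\sigma$, these neighbors lie in an arc of width at most $5\sigma$, which is far from $B(u,\sigma)$. Then $Q$ is a narrow bridge. By (b), the neighbors of $x$ on $H$ lie in $B(D_0,11\sigma)$.
- If $d(p,p')>3\sigma$, then $x$ alone is a narrow bridge. By (b), one foot, say the one containing $p$, lies in $B(D_0,11\sigma)$. Since $x$ was not an available fan at $p'$ at the end of the first run, $d(p',D_1)\le13\sigma$.

In both cases, all neighbors of $x$ on $H$ lie in $B(D_1,14\sigma)$. But then $Q$ was an available fan at $u$ at the end of the second run. This contradiction proves the claim.

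Consequently, $C\cap H$ lies either in a single ball $B(u,\sigma)$ or in $B(D_2,17\sigma)$. Its mass is at most $125t^2(34\sigma+\varepsilon)\le b\varepsilon$. □

The next step uses a simple form of region growing (Garg et al., 1996). For another hole $H'$, major nodes are defined using widths along $H'$.

**Theorem 5.6.** *Under the assumptions of this section, one can find in polynomial time sets $A$ and $Z$, with $|A|\le a$ and $|Z|\le16M^2/\varepsilon^2$, such that the following holds. If $H'$ is a hole of $G-A-Z$ with $\mu(H')\ge1$ and $\mu(H\cap H')\ge1/(2M)$, then some node of $A$ is major for $H'$.*

*Proof.* Take $A$ from Lemma 5.5, and start with the graph $G-N[A]$. Pick a root, and let $\delta(v)$ be the least mass of a path from the root to $v$. For $\theta\in[\varepsilon/4,\varepsilon/2]$, put

$$C_\theta=\{v:\delta(v)\le\theta\},\qquad Z_\theta=\{v:\delta(v)-\mu(v)\le\theta<\delta(v)\}.$$

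The set $Z_\theta$ separates $C_\theta$ from the other nodes, and its average size over $\theta$ is at most $4M/\varepsilon$. Choose $\theta$ to minimize this size, add $Z_\theta$ to $Z$, remove $C_\theta\cup Z_\theta$, and repeat. The root is always removed. If $Z_\theta\ne\emptyset$, then more than $\varepsilon/4$ of mass is removed, so this happens at most $4M/\varepsilon$ times. This gives the bound on $|Z|$. Each component of $G-N[A]-Z$ lies in one of the sets $C_\theta$, so by Lemma 5.5 it contains at most $b\varepsilon$ of the mass of $H$.

Suppose that no node of $A$ is major for $H'$. Then $N[A]\cap H'$ lies in at most $2a$ arcs of $H'$, each of mass at most $21\varepsilon$. The rest of $H'$ has at most $2a$ connected pieces, each inside one component of $G-N[A]-Z$. Therefore

$$\mu(H\cap H')\le2a(21+b)\varepsilon<\frac1{2M}.\qquad\square$$

## 6 ALGORITHMS

We first show how to round a given assignment of masses, and then how to find a suitable assignment.

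### 6.1 Rounding

Section 5 requires an odd hole of nearly minimum mass. We obtain such holes by recursion on the threshold $m$. Fix $M$ and $\mu$ as in that section. The procedure ROUND$(G,m)$ returns either an odd hole of mass less than $m$, or a set meeting every odd hole of $G$.

1. If $m>M$, return any odd hole of $G$, or the empty set if there is none.
2. Set $S\leftarrow\emptyset$ and $Y\leftarrow\emptyset$.
3. Call ROUND$(G-Y,m+\varepsilon)$. If it returns a set $Y'$, return $Y\cup Y'$. Otherwise it returns a hole $H$. If $\mu(H)<m$, return $H$.
4. If $S$ contains $t$ pairwise nonadjacent nodes that are major for $H$, use Lemma 5.1 in $G$ to find a cheap odd hole, and return it.
5. Apply Theorem 5.6 to $H$ in $G-Y$. If this reveals a cheap odd hole, return it. Otherwise set $S\leftarrow S\cup A$ and $Y\leftarrow Y\cup Z\cup\mathrm{cl}(S)$, and go to Step 3.

#### 6.1.1 Properties of ROUND

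**Theorem 6.1.** *Let $G$ be $K_{t,t}$-free, with masses in $[0,\varepsilon]$ of total at most $M$. Then ROUND$(G,1)$ returns either an odd hole of mass less than one, or a set of at most $t^{O(t^2)}M^{t+5}$ nodes meeting every odd hole. Its running time is $2^{t^{O(t)}M^3}$ times a polynomial.*

*Proof.* In Step 4, the hole $H$ avoids $\mathrm{cl}(S)$, so the $t$ nodes have no common neighbor on $H$. The conclusion of Lemma 5.1 fails, and a cheap hole is indeed found. It follows by induction that every returned answer is valid.

Consider one call, and let $H_1,H_2,\dots$ be the holes for which Step 5 produces sets $A_1,A_2,\dots$ and continues. The sets $A_i$ are disjoint, since each is deleted before the next is chosen. Say that two holes *overlap* if their intersection has mass at least $1/(2M)$. If $i<j$ and $H_j$ overlaps $H_i$, then $A_i$ contains a major node for $H_j$, by Theorem 5.6. As $H_j$ passed Step 4, Ramsey's theorem shows that it overlaps fewer than $8^t$ earlier holes.

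We can therefore color the holes greedily with $8^t$ colors so that overlapping holes have different colors. No color is used $2M$ times, since the union of $2M$ such holes would have mass at least

$$2M-\binom{2M}{2}\frac1{2M}>M .$$

Hence there are fewer than $L=2M\cdot8^t$ holes $H_j$, and the call makes at most $L$ recursive calls.

The recursion has depth at most $M/\varepsilon=t^{O(t)}M^2$. Step 4 examines at most $(La)^t$ subsets, and all other work between recursive calls is polynomial. This gives the time bound. By (1), a returned set has size at most

$$\frac M\varepsilon\left(\frac{16LM^2}{\varepsilon^2}+t(La)^t\right)\le t^{O(t^2)}M^{t+5}.\qquad\square$$

Arbitrary masses of total at most $M$ are handled by first deleting the at most $M/\varepsilon$ nodes of mass greater than $\varepsilon$, and adding them to any returned set. We include this step whenever we round below.

*Proof of Theorem 3.3.* Round a rational optimal fractional transversal, with $M=k$. No odd hole has mass less than one, so a set is returned. □

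### 6.2 Finding the Masses

We find the masses by the reweighting method of Clarkson (1995) and Brönnimann and Goodrich (1995).

*Proof of Theorem 3.1.* While the graph has an odd antihole, find one and delete its nodes. If this happens more than $k$ times, then $\kappa(G)>k$. Otherwise at most $4tk$ nodes are deleted.

Give each remaining node a score $w(v)=1$, and let $W$ denote the current total score. Round the masses $\mu(v)=2k\,w(v)/W$, with $M=2k$. If a set is returned, output it together with the deleted nodes. What remains has no odd hole or odd antihole, so it is perfect. If an odd hole is returned, double the scores of its nodes and repeat.

A returned hole has total score less than $W/(2k)$, so after $s$ doublings $W\le ne^{s/(2k)}$. If $\kappa(G)\le k$, then a fixed set of at most $k$ nodes meets all the returned holes, and one of these nodes has score at least $2^{s/k}$. Comparing the two bounds gives $s\le6k\ln n$. We may thus report $\kappa(G)>k$ if more doublings occur. The scores have $O(k\log n)$ bits, and the size and time bounds follow from Theorem 6.1. □

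## 7 DISCUSSION

Perfect graphs give a broad sufficient condition for exact MAP inference. We have shown that for $K_{t,t}$-free NMRFs the condition tolerates unknown exceptions: $k$ of them multiply the running time by a function of $k$ and $t$, without raising the degree of the polynomial. The conditioning set depends only on the graph, so it can be reused whenever the weights change.

The result is theoretical. Its constants are very large, we report no experiments, and the conditioning set that we find need not be a smallest one. For graphs of maximum degree $\Delta$, the bound $|\mathrm{cl}(S)|\le(\Delta+1)|S|$ reduces its size to $O_\Delta(k^7)$.

We have not settled the question for arbitrary graphs. Section 4 shows that small conditioning sets are hard to find there, but it does not show that the MAP problem is equally hard. Whether Theorem 3.2 extends to all graphs, or at least to graphs of bounded clique number, is left open.
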